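# Exchangeable Models That Attain a Generalized Cramér–Rao Bound at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cramér–Rao lower bound (CRLB) of a Bregman divergence is attained exactly when the joint density belongs to a generalized exponential family. Independent sampling does not preserve such families, which leaves open what sampling models attain such a bound at every sample size. We study this question for sample averages of continuous exchangeable observations, allowing the divergence to change with the sample size. For consistent averages we prove, under a weak continuity condition, an exchangeable form of Gauss's principle: the average decides all likelihood comparisons if and only if the model is an exponential dispersion model whose dispersion is random, with a law free of the parameter. This yields the attaining models. For scalar observations and a dispersion law with uncountable support, they are exactly the normal, gamma and inverse Gaussian mixtures. For density power divergences, the only non-classical ones are the Student model and an inverse Gaussian companion. We also classify, in every dimension, the attaining models with constant carrier term, in which the average is sufficient. Among these, only i.i.d. exponential families admit a consistent estimator.

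## 1 Introduction

Let $\mathcal X\subseteq\mathbb R^l$ and $\Theta\subseteq\mathbb R^k$ be open and connected, and let $\mu$ be Lebesgue measure. By a *model* we mean a family $\{P_\theta:\theta\in\Theta\}$ of laws of an infinite exchangeable sequence $X_1,X_2,\ldots$ in $\mathcal X$, such that $(X_1,\ldots,X_n)$ has a density $p^{(n)}_\theta$ for every $n$. Given a measurable $T:\mathcal X\to\mathbb R^k$, put
$$Y_i=T(X_i),\qquad S_n=\sum_{i=1}^nY_i,\qquad \bar Y_n=S_n/n .$$

Under regularity conditions, the usual CRLB is attained only in exponential families [19]. These are closed under independent sampling, so $\bar Y_n$ attains the bound for all $n$ at once.

Dhadumia and Kumar [7], and earlier Naudts [12] in another formulation, attach a bound to each strictly convex function $\varphi$. This $\varphi$-CRLB bounds the covariance of an unbiased estimator under the escort density proportional to $1/\varphi''(p^{(n)}_\theta)$. Under the regularity conditions of [7, Th. 6], $\bar Y_n$ attains the $\varphi_n$-CRLB if and only if
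$$p^{(n)}_\theta(\mathrm x)=f_n\big(C_n(\mathrm x)+Z_n(\theta)+\lambda_n(\theta)^\top S_n(\mathrm x)\big),\qquad \mathrm x\in\mathcal X^n. \tag{1}$$
Here $f_n=(\varphi_n')^{-1}$, the functions $Z_n,\lambda_n$ are $C^1$, and $\lambda_n$ has an invertible Jacobian. The density power divergence [1] gives the $\alpha$-CRLB. For it, up to a shift, $f_n(u)=(1+\alpha u)^{1/\alpha}$, read as $e^u$ when $\alpha=0$.

The principal example in [7] is the multivariate Student density
$$p^{(n)}_\theta(\mathrm x)\propto\Big[1+\frac1{\nu\sigma^2}\sum_{i=1}^n(x_i-\theta)^2\Big]^{-(\nu+n)/2}, \tag{2}$$
with $\alpha=-2/(\nu+n)$. It appears there in two forms. When $\sigma$ is known, the sample mean is consistent and $C_n$ is not constant. When $\sigma$ is unknown and $T(x)=(x,x^2)$, the term $C_n$ is constant and $\bar Y_n$ is sufficient. It is also observed in [7] that independent sampling generally destroys the form (1). *Which models, then, attain a generalized bound at every sample size, and for which divergences?*

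**Definition 1 (Efficient model).** A model is *efficient for $T$* if (1) holds for every $n$, with $Z_n,\lambda_n$ as above and with some positive, continuous, strictly increasing function $f_n$ on an interval.

No relation between different $f_n$ is assumed, and $C_n$ is an arbitrary function of $n$ variables. We answer the question in both settings in which (2) appears. In each, the observations turn out to be conditionally i.i.d. given a single real random variable whose law does not depend on $\theta$.

The equality conditions in [7, 12], and their extension in [6], concern one sample size at a time. Vignat and Naudts [16] exhibit power-law classes that are stable under marginalization. There is also a large literature showing that a density which is a function of a sum, and which extends to an infinite exchangeable sequence, is a Laplace mixture; see [11, 15] and [14, Th. 1.21]. In physics such mixtures are called superstatistics [2]. These results take the additive form as a hypothesis. In Theorem 2 below it is a conclusion, and the de Finetti measure is initially allowed to be infinite-dimensional.

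For independent observations, the characterization of models through the sample mean goes back to Gauss and Poincaré; see [9]. The normal, gamma and inverse Gaussian families are known to be the ones with exact saddlepoint approximations [4, 5]. Our final step in the scalar case is a version of that result.

The paper is arranged as follows. Section 2 proves the exchangeable Gauss principle. Section 3 uses it to find the efficient models with a consistent average. Section 4 treats constant $C_n$, and Section 5 concludes. Three longer arguments are given in the Appendix.

## 2 Gauss's Principle for Exchangeable Models

By de Finetti's theorem, under $P_\theta$ the $Y_i$ are i.i.d. given a random *directing law* $Q$, whose distribution we denote by $\Pi_\theta$. We write $Q(g)=\int g\,dQ$. A probability law on $\mathbb R^k$ is *proper* if it is not concentrated on a hyperplane. We assume the following conditions.

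**I.** $\mu\{T\in H\}=0$ for every hyperplane $H$.

**II.** There are sets $\mathcal Q_\theta$ with $\Pi_\theta(\mathcal Q_\theta)=1$ and the following property. If $\theta_j\to\theta$ in $\Theta$ and $Q_j\in\mathcal Q_{\theta_j}$ converge weakly to a proper law, then that law has mean $\theta$.

By I, the points $Y_1,\ldots,Y_{k+1}$ are almost surely affinely independent. We may therefore assume that no member of $\mathcal Q_\theta$ charges a hyperplane.

For constant sequences, II says that the directing law has mean $\theta$, so that $\bar Y_n\to\theta$. For square-integrable $Y_i$ with mean $\theta$, this means that they are uncorrelated. The rest of II says that the mean is not lost in a limit. This is automatic if $T$ is bounded, or if the conditional second moments are locally bounded. It also holds for (2). We assume no smoothness, parametric form or exponential moments for the directing laws.

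**Definition 2 (Gauss's principle).** A model obeys *Gauss's principle* if, for every $n$ and $\theta\ne\theta'$, there is a non-constant affine function $h_n$ such that, for events $E$ determined by $Y_1,\ldots,Y_n$,
$$P_{\theta'}(E)\ge P_\theta(E)\ \text{ if } E\subseteq\{h_n(\bar Y_n)>0\},\qquad P_{\theta'}(E)\le P_\theta(E)\ \text{ if } E\subseteq\{h_n(\bar Y_n)<0\}.$$

An efficient model satisfying II obeys this principle, because $f_n$ is increasing. This remains true if $f_n$ also depends on $\mathrm x$, as in [13, Eq. (18)].

**Definition 3 (Exponential dispersion model [10]).** Let $\kappa$ be the cumulant function of a proper law. Suppose that each $\theta\in\Theta$ equals $\nabla\kappa(\lambda)$ at an interior point $\lambda=\lambda(\theta)$ of the domain of $\kappa$. For $b>0$, let $Q_{b,\theta}$ be the law, if it exists, with
$$\log Q_{b,\theta}(e^{\xi^\top y})=b\,[\kappa(\lambda+\xi/b)-\kappa(\lambda)]. \tag{3}$$

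If (3) holds near $\xi=0$, then it holds for all $\xi$. Indeed, on each line through $0$, the Laplace transform of a positive measure is analytic inside its interval of convergence and singular at any finite endpoint [18, Ch. II, Th. 5b].

The set $\mathcal B$ of admissible $b$ is closed in $(0,\infty)$ and does not depend on $\theta$. The law $Q_{b,\theta}$ has mean $\theta$ and covariance $V(\theta)/b$, where $V(\theta)=\nabla^2\kappa(\lambda)$. With $\lambda'=\lambda(\theta')$,
$$\frac{dQ_{b,\theta'}}{dQ_{b,\theta}}=e^{b\ell},\qquad \ell(y)=(\lambda'-\lambda)^\top y-\kappa(\lambda')+\kappa(\lambda). \tag{4}$$

**Theorem 1.** *Under I and II, a model obeys Gauss's principle if and only if there are an exponential dispersion model and a probability law $\pi$ on $\mathcal B$, independent of $\theta$, such that $(Y_i)$ has law $\int Q_{b,\theta}^{\otimes\infty}\,\pi(db)$ under $P_\theta$.*

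Sufficiency follows from (4), with $h_n=\ell$. For the rest of this section we assume Gauss's principle.

Let $\mathcal K_\theta$ be the support of $\Pi_\theta$ in the compact space of laws on $\mathbb R^k\cup\{\infty\}$. By a diagonal argument, II also holds with $\mathcal K_\theta$ in place of $\mathcal Q_\theta$. Let $D$ denote Kullback–Leibler divergence, and put
$$I_\theta(\nu)=\min_{Q\in\mathcal K_\theta}D(\nu\|Q).$$
Since $D$ is jointly lower semicontinuous, the minimum exists and $I_\theta$ is lower semicontinuous.

Fix $\theta\ne\theta'$ and normalize $|\nabla h_n|=1$. The event $\{h_n(\bar Y_n)>0\}$ maximizes $P_{\theta'}-P_\theta$, and the maximum tends to $1$ by consistency. Hence, along a subsequence of even integers, $h_n$ converges to an affine function $h=h_{\theta,\theta'}$ with
$$|\nabla h|=1,\qquad h(\theta)\le0\le h(\theta').$$
We fix one such subsequence for each unordered pair, so that $h_{\theta',\theta}=-h_{\theta,\theta'}$.

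**Lemma 1.** *Let $\nu$ be proper with finite mean. If $\nu(h)\ge0$, then $I_{\theta'}(\nu)\le I_\theta(\nu)$. In particular, $I_{\theta'}(\nu)=I_\theta(\nu)$ when $\nu(h)=0$.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *Suppose $\theta_j\to\theta$, $Q_j\in\mathcal K_{\theta_j}$, and $Q_j$ converges to a proper law $Q$. Then $\limsup_jQ_j(e^{\varepsilon|y|})<\infty$ for some $\varepsilon>0$.*

*Proof.* Suppose not. After passing to a subsequence, $Q_j(e^{|y|/j})>4$. This is an open condition, so we may take $Q_j\in\mathcal Q_{\theta_j}$. There is $r_j\ge j$ with $Q_j(|y|>r_j)>e^{-2r_j/j}$, since otherwise the integral would be at most $e+1/e$. One of the $2k$ half-spaces $\{\pm y_i>r_j/\sqrt k\}$ therefore contains a bounded set $A_j$ with $Q_j(A_j)\ge e^{-2r_j/j}/(4k)$.

Choose $t_j=O(1/r_j)$ so that the mean of
$$\nu_j=(1-t_j)Q_j+t_jQ_j(\cdot\mid A_j)$$
is at distance $1$ from $\theta_j$. By convexity, $D(\nu_j\|Q_j)\le-t_j\log Q_j(A_j)\to0$. Along a subsequence these means converge to $\theta+v$, with $|v|=1$. Fix $\theta'=\theta+tv\in\Theta$ with $0<t<1$. We may assume that $h_{\theta_j,\theta'}\to g$, where $g(\theta)\le0\le g(\theta')$.

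Suppose $g(\theta')=0$. Take $Q'\in\mathcal Q_{\theta'}$ and put $\nu'=(1-\varepsilon)Q'+\varepsilon Q'(\cdot\mid g<0)$. For large $j$, Lemma 1 gives $I_{\theta_j}(\nu')\le D(\nu'\|Q')=O(\varepsilon)$. By Pinsker's inequality, $Q'$ is a limit of members of $\mathcal K_{\theta_j}$. This contradicts II.

Thus $g(\theta')>0$, and so $g(\theta+v)>0$. Lemma 1 now gives $I_{\theta'}(\nu_j)\to0$, whence $Q\in\mathcal K_{\theta'}$. By II, the mean of $Q$ is both $\theta$ and $\theta'$, a contradiction. ∎

Write $R_Q(y)=\sup_\xi[\xi^\top y-\log Q(e^{\xi^\top\cdot})]$ for the Cramér transform. In Lemma 2, the $Q_j$ are eventually proper with mean $\theta_j$, and their cumulant functions converge on a complex neighbourhood of $0$. By the analytic inverse function theorem, the $R_{Q_j}$ are eventually analytic on a common ball about $\theta$. They converge there to $R_Q$, together with their gradients.

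**Lemma 3.** *Let $Q_0\in\mathcal K_\theta$ be proper and let $|v|=1$. Every neighbourhood of $Q_0$ contains a proper $Q\in\mathcal K_\theta$ with the following property. For all small $t>0$ and $\theta'=\theta+tv$, the set $\mathcal K_{\theta'}$ contains a proper law $e^{sh}Q$, where $h=h_{\theta,\theta'}$ and $s\in\mathbb R$.*

*Proof.* We use the standard compensation identity
$$aD(\nu_1\|R)+(1-a)D(\nu_2\|R)=D\big(a\nu_1+(1-a)\nu_2\,\|\,R\big)+J, \tag{5}$$
in which $J\in[0,\log2]$ does not depend on $R$.

Let $\nu_0$ be the exponential tilt of $Q_0$ with mean $\theta+\varepsilon v$, and let $Q$ minimize $D(\nu_0\|\cdot)$ over $\mathcal K_\theta$. As $\varepsilon\to0$, Pinsker's inequality gives $Q\to Q_0$. By Lemma 2, $Q$ is proper with mean $\theta$ when $\varepsilon$ is small.

For $0<t<\varepsilon$, choose $a\in[0,1)$ so that $\nu=a\nu_0+(1-a)Q$ satisfies $\nu(h)=0$. By (5), $Q$ is the *unique* minimizer of $D(\nu\|\cdot)$ over $\mathcal K_\theta$. Let $Q'$ be a minimizer over $\mathcal K_{\theta'}$. Lemma 1 gives
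$$I:=D(\nu\|Q')=D(\nu\|Q)\le D(\nu_0\|Q_0).$$
Hence $Q'$ is also close to $Q_0$. If $\varepsilon$ is small, it is proper with mean $\theta'$.

Let $\nu'$ be any law with finite mean, $\nu'(h)=0$ and $D(\nu'\|Q')<\infty$. For $0<u<1$ put $\nu_u=(1-u)\nu+u\nu'$, and let $Q_u$ minimize $D(\nu_u\|\cdot)$ over $\mathcal K_\theta$. Lemma 1 gives $D(\nu_u\|Q_u)\le D(\nu_u\|Q')$. By (5),
$$(1-u)D(\nu\|Q_u)+uD(\nu'\|Q_u)\le(1-u)I+uD(\nu'\|Q').$$
Since $D(\nu\|Q_u)\ge I$, we get $D(\nu'\|Q_u)\le D(\nu'\|Q')$, and also $D(\nu\|Q_u)\to I$ as $u\to0$. Uniqueness forces $Q_u\to Q$. Therefore
$$D(\nu'\|Q)\le D(\nu'\|Q'). \tag{6}$$

As $\nu\ll Q'$, the law $Q'$ charges both sides of $\{h=0\}$. Reweighting the two sides gives an admissible $\nu'$ equivalent to $Q'$, so (6) shows $Q'\ll Q$. Thus $\nu,Q,Q'$ are equivalent.

The function $L=\log(dQ'/dQ)$ is $\nu$-integrable, with $\nu(L)=0$. Apply (6) to $\nu'=(1\pm g)\nu$, where $|g|\le1$ and $\nu(g)=\nu(gh)=0$. This gives $\nu(gL)=0$. Hence $L$ lies in the span of $1$ and $h$, and $\nu(L)=0$ gives $L=sh$. ∎

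*Proof of Theorem 1.* In Lemma 3, for small $t$ we have $R_Q(\theta')=sh(\theta')>0$ and $\nabla R_Q(\theta')=s\nabla h$. Hence
$$\nabla\log R_Q(\theta')=\nabla h/h(\theta'),$$
and the right side does not depend on $Q$.

Let $Q_0,\tilde Q_0\in\mathcal K_\theta$ be proper, and approximate them by laws $Q,\tilde Q$ from Lemma 3 with the same $v$. Then $R_{\tilde Q}\nabla R_Q=R_Q\nabla R_{\tilde Q}$ at $\theta+tv$ for small $t>0$. By analyticity, this holds on a whole diameter of the common ball given by Lemma 2. Pass to the limit and then vary $v$. We obtain $R_{Q_0}=bR_{\tilde Q_0}$ near $\theta$, for a constant $b>0$. By Legendre duality, all proper members of $\mathcal K_\theta$ belong to one exponential dispersion model.

Being related as in (3) is an equivalence relation on proper laws with an exponential moment. By Lemma 3, the class attached to $\theta$ is locally constant along every segment in $\Theta$. It is therefore constant. Thus $\Pi_\theta$ is the law of $Q_{b,\theta}$, where $b$ has some law $\pi_\theta$ on $\mathcal B$. Appendix B shows that $\pi_\theta$ does not depend on $\theta$. ∎

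## 3 Attainment by a Consistent Average

We now use the full form (1), under one more condition.

**III.** $l=k$, the map $T$ is continuous and injective, and every $C_n$ is continuous.

**Theorem 2.** *Suppose I–III hold and the model is efficient for $T$. With $\kappa,\lambda,\pi$ from Theorem 1, there are a continuous function $c$ and a function $\psi$ such that*
$$d(x,\theta)=\kappa(\lambda(\theta))-\lambda(\theta)^\top T(x)-c(x)$$
*satisfies*
$$\int e^{-b\,d(x,\theta)}\,d\mu(x)=e^{\psi(b)}\quad\text{for all }\theta\text{ and }\pi\text{-almost all }b, \tag{7}$$
*and, almost everywhere,*
$$p^{(n)}_\theta(\mathrm x)=F_n\Big(-\sum_{i=1}^nd(x_i,\theta)\Big),\qquad F_n(u)=\int e^{bu-n\psi(b)}\,\pi(db). \tag{8}$$
*Inside the range of its argument, $f_n$ equals $F_n$ after an increasing affine change of variable. Conversely, (7) and (8) define an efficient model whenever the densities (8) are everywhere finite.*

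*Proof.* The converse is immediate. For the direct part, fix $\theta_0$ and normalize $\lambda(\theta_0)=0$ and $\kappa(0)=0$.

Since $T$ is injective, Theorem 1 and (4) show that $p^{(n)}_{\theta'}-p^{(n)}_\theta$ has the sign of $\ell(\bar Y_n)$ almost everywhere. By (1), it also has the sign of a second affine function of $S_n$. The range of $S_n$ is open and connected, and both signs occur. Hence the two affine functions are positive multiples of each other.

So every increment of $\theta\mapsto(Z_n,\lambda_n)$ is a positive multiple of the corresponding increment of $\theta\mapsto(-n\kappa(\lambda),\lambda)$. No three values of the latter map are collinear, because $\kappa$ is strictly convex. Adding increments around a triangle shows that the multiple is a constant $r_n$. Therefore
$$p^{(n)}_\theta(\mathrm x)=f_n\big(r_n[c_n(\mathrm x)+w_\theta(\mathrm x)]\big),\qquad w_\theta=\lambda^\top S_n-n\kappa(\lambda),$$
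with $c_n$ continuous.

Write the joint law of $(\mathrm x,b)$ at $\theta_0$ as $\mu^n(d\mathrm x)\rho_{\mathrm x}(db)$. By (4), for almost every $\mathrm x$,
$$f_n\big(r_n[c_n(\mathrm x)+w]\big)=\int e^{bw}\rho_{\mathrm x}(db).$$
This holds first for $w=w_\theta(\mathrm x)$ with $\theta$ in a countable dense set. By continuity, it then holds inside the nondegenerate interval $W_{\mathrm x}=\{w_\theta(\mathrm x):\theta\in\Theta\}$.

For $\mathrm x$ near any given point, the intervals $c_n(\mathrm x)+W_{\mathrm x}$ share a subinterval. By uniqueness of Laplace transforms and connectedness of $\mathcal X^n$, the measure $\rho_n=e^{-bc_n(\mathrm x)}\rho_{\mathrm x}$ is the same for almost all $\mathrm x$. Thus $f_n(r_nu)=\int e^{bu}\rho_n(db)$.

For $n=1$, this says that $X_1$ has conditional density $e^{bc_1(x)-\psi(b)}$ given $b$, where $e^{\psi}=d\pi/d\rho_1$. Tilting by (4) gives (7) and (8), with $c=c_1$. Comparing the two expressions for $\rho_{\mathrm x}$ gives $\rho_n=e^{s_nb-n\psi(b)}\pi$ for a constant $s_n$. This proves the assertion about $f_n$. ∎

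When $\pi$ is a point mass, (8) is an i.i.d. exponential family. Otherwise (7) asks one normalizing function to serve for all $\theta$ at several values of $b$.

**Theorem 3.** *In Theorem 2, let $k=1$ and let $\pi$ have uncountable support. Up to affine changes of $x$ and $T$, a rescaling of $b$, and an additive constant in $d$, the model is (8) with one of the following choices.*

| Law of $T(X_i)$ given $b$ | $\mathcal X$ | $T(x)$ | $d(x,\theta)$ | $e^{\psi(b)}$ |
|---|---|---|---|---|
| normal | $\mathbb R$ | $x$ | $\frac12(x-\theta)^2$ | $\sqrt{2\pi/b}$ |
| gamma | $\mathbb R$ | $e^x$ | $e^x/\theta-x+\log\theta-1$ | $\Gamma(b)e^bb^{-b}$ |
| inverse Gaussian | $(0,\infty)$ | $x^{-2}$ | $\frac12\big(x-\frac1{\theta x}\big)^2$ | $\sqrt{\pi/(2b)}$ |

*Each row satisfies (7) for all $b>0$, and satisfies II for every mixing law.*

*Proof.* See Appendix C. ∎

**Remark 1.** Some condition on the mixing law is needed. Take any dispersion model whose members at $b_1\ne b_2$ have positive continuous densities $q_1,q_2$ on an interval. Put $c=\log(q_2/q_1)/(b_2-b_1)$, and choose an increasing $T$ that carries $\mu$ to $q_1e^{-b_1c}\,dy$. Then (7) holds at $b_1$ and $b_2$.

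**Corollary 1 (Density power divergences).** *Assume I–III, and suppose that (1) holds for every $n$ with the function $f_n$ of the $\alpha_n$-CRLB. Then no $\alpha_n$ is positive. If $k=1$, exactly one of the following holds.*

1. *All $\alpha_n$ vanish, and the model is an i.i.d. exponential family.*
2. *There is $\nu>0$ with $\alpha_n=-2/(\nu+n)$ for all $n$. Up to affine changes, the model is either (2), with $T(x)=x$, or*
$$p^{(n)}_\theta(\mathrm x)\propto\Big[1+\frac1{\nu\sigma^2}\sum_{i=1}^n\Big(x_i-\frac1{\theta x_i}\Big)^2\Big]^{-(\nu+n)/2},\qquad \mathrm x\in(0,\infty)^n, \tag{9}$$
*with $T(x)=x^{-2}$.*

*Proof.* The function $F_n$ is log-convex, whereas $(1+\alpha u)^{1/\alpha}$ is strictly log-concave for $\alpha>0$. Hence $\alpha_n\le0$. If some $\alpha_n$ vanishes, then $\pi$ is a point mass, which is the first case.

Otherwise Laplace inversion gives
$$e^{-n\psi(b)}\pi(db)\propto b^{-1/\alpha_n-1}e^{z_nb}\,db$$
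for constants $z_n$. Theorem 3 therefore applies. Comparing $n=1$ and $n=2$ shows that $e^{\psi(b)}$ is a power of $b$ times an exponential. This excludes the gamma row, where $e^{\psi(b)}$ has order $b^{-1}$ at $0$ and order $b^{-1/2}$ at infinity. In the other two rows the mixing law is a gamma law of shape $\nu/2=-1/\alpha_n-n/2$. Integrating over $b$ gives (2) and (9). ∎

**Remark 2.** The estimators of [1] are robust for $\alpha>0$. Under I–III, this is precisely the range that no efficient model can use. The exponent $-2/(\nu+n)$, found in [7] for the Student family, is the only non-classical possibility when $k=1$.

## 4 Attainment by a Sufficient Statistic

We now drop II and III and turn to the setting of [7, Th. 8].

**IV.** $T$ is $C^1$, every $C_n$ is constant, and no $\lambda_n(\theta)$ is zero.

The last requirement only excludes uniform densities. We absorb $C_n$ into $Z_n$, and put
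$$\Psi(\eta)=\log\int e^{\eta^\top T}d\mu,\qquad q_\eta=e^{\eta^\top T-\Psi(\eta)}.$$

**Theorem 4.** *Under I and IV, the efficient models are exactly those of the form*
$$p^{(n)}_\theta(\mathrm x)=\int\prod_{i=1}^nq_{\beta\zeta(\theta)}(x_i)\,\pi(d\beta),$$
*where $\zeta:\Theta\to\mathbb R^k\setminus\{0\}$ is $C^1$ with invertible Jacobian, and one of the following holds.*

1. *$\pi=(1-\varepsilon)\delta_1+\varepsilon\delta_0$ with $0\le\varepsilon<1$. Here $\varepsilon>0$ requires $\mu(\mathcal X)<\infty$.*
2. *$\pi$ is a gamma law of shape $a>0$ and rate $1$, and there are a constant $c>0$ and a function $L$ with*
$$\Psi(\beta\zeta)=\Psi(\zeta)+(\beta-1)L(\zeta)-c\log\beta\qquad(\beta>0,\ \zeta\in\zeta(\Theta)). \tag{10}$$

*In the second case the model is a power-law family with $\alpha_n=-1/(a+nc)$:*
$$p^{(n)}_\theta=\frac{\Gamma(a+nc)}{\Gamma(a)}\,e^{-n[\Psi(\zeta)-L(\zeta)]}\big[1+nL(\zeta)-\zeta^\top S_n\big]^{-(a+nc)}. \tag{11}$$

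*Proof. Step 1: mixtures along a line.* This step follows the positive-definiteness method of [15]. Let $n\ge k$ be even. By de Finetti's theorem, $p^{(n)}_\theta$ is a positive semidefinite kernel on $\mathcal X^{n/2}\times\mathcal X^{n/2}$. It is continuous, so $f_n(u+u')$ is positive semidefinite on the interval of values of $Z_n/2+\lambda_n^\top S_{n/2}$.

Widder's theorem [17] states that a continuous function with this property is the Laplace transform of a positive measure on $\mathbb R$. Thus $f_n(u)=\int e^{\beta u}m_n(d\beta)$ inside the range of $Z_n+\lambda_n^\top S_n$. These ranges overlap for nearby $\theta$, so $m_n$ does not depend on $\theta$. It charges $(0,\infty)$ because $f_n$ is increasing.

By I, the endpoints of the range have probability zero. Hence $p^{(n)}_\theta$ is the mixture of the $q_\eta^{\otimes n}$ in which $\eta=\beta\lambda_n$ and $\beta$ has the probability law
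$$e^{n\Psi(\beta\lambda_n)+\beta Z_n}\,m_n(d\beta). \tag{12}$$
The derivatives of $T$ span $\mathbb R^k$, so $S_n$ is a submersion at some point. By uniqueness of Laplace transforms, the law of $\eta$ is determined by $p^{(n)}_\theta$. It is therefore the same for all even $n\ge k$.

Fix $n$ and use $\lambda=\lambda_n(\theta)$ as a local coordinate. It follows that $\lambda_{n+2}=r(\lambda)\lambda$ with $r\in C^1$. Moreover $r>0$, since marginalization preserves the direction in which the density increases. Let $r_*$ denote the image under $\beta\mapsto r\beta$, and put $z=Z_n-Z_{n+2}/r$. Then
$$r_*m_{n+2}=e^{-2\Psi(\beta\lambda)+\beta z(\lambda)}\,m_n. \tag{13}$$
Apply (12) at a countable dense set of parameters and use convexity of the domain of $\Psi$. This shows that, for $m_n$-almost every $\beta\ne0$, all points $\beta\lambda$ lie in the interior of that domain.

*Step 2: $r$ is constant.* The exponent in (13) does not depend on $\lambda$. Thus $2\nabla\Psi(\beta\lambda)=\nabla z(\lambda)$ for $m_n$-almost every $\beta\neq0$. Since $\nabla\Psi$ is injective, $m_n$ is carried by $0$ and one positive point. This is the first case, with $\varepsilon=m_n\{0\}\mu(\mathcal X)^n$.

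*Step 3: $r$ is not constant.* By (13), the dilates of $m_{n+2}$ by an interval of factors are all equivalent to $m_n$. Hence both measures are equivalent to Lebesgue measure on $(0,\infty)$. Choose a $C^1$ arc of values of $\lambda$ parametrized by $r$, and average (13) against a smooth bump function of $r$. The left side acquires a smooth positive density on $(0,\infty)$. The right side is $m_n$ times a smooth positive function.

With $\beta=e^t$, we may therefore write $m_n=e^{M(t)}dt$ and $m_{n+2}=e^{\tilde M(t)}dt$ on $(0,\infty)$, where $M$ and $\tilde M$ are smooth. The measure (12) is finite and $\Psi$ is bounded below on bounded sets. Hence
$$M(t)\text{ is not bounded below as }t\to-\infty. \tag{14}$$

Fix any $\lambda$. Put $g(s)=\log r(e^s\lambda)$ for small $s$, and let
$$A=M'-M,\qquad \tilde A=\tilde M'-\tilde M,\qquad B(t)=(\partial_t-1)\Psi(e^t\lambda).$$
Note that $B'(t)=\eta^\top\nabla^2\Psi(\eta)\eta>0$, where $\eta=e^t\lambda$. Take logarithms in (13) and apply $\partial_t-1$ to obtain
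$$\tilde A(t-g(s))=A(t)-2B(t+s).$$
Differentiating in $s$ and in $t$ gives $g'\ne0$ and
$$A'(t)=2\big(1+1/g'(s)\big)B'(t+s).$$

By (14), $A'$ is not identically zero. So $B'(t+s)$ factors into a function of $t$ and a function of $s$. It follows that $B'(t)=c(\lambda)e^{pt}$ and $M''-M'=c_1e^{pt}$, with $p$ and $c_1$ independent of $\lambda$.

The case $p>0$ contradicts (14). If $p<0$, then $\Psi(\beta\lambda)=c_2\beta^p+c_3\beta+c_4$. Letting $\beta\to\infty$ gives $\mu\{\lambda^\top T=c_3\}=e^{c_4}>0$, contrary to I.

Hence $p=0$, and $c=(A'-\tilde A')/2$ does not depend on $\lambda$. This gives (10) along every ray considered. In particular $\Psi(\beta\lambda)\to\infty$ as $\beta\downarrow0$, so by convexity $m_n$ is carried by $(0,\infty)$.

The law (12) is now a gamma law of shape $a=-c_1-nc>0$, with a $C^1$ rate $\gamma(\theta)$. Put $\zeta=\lambda/\gamma$. Normalization of (12) gives
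$$\lambda_n=\text{const}\cdot e^{n[\Psi(\zeta)-L(\zeta)]/(a+nc)}\,\zeta. \tag{15}$$
The scalar factor is homogeneous in $\zeta$ of degree $-nc/(a+nc)\ne-1$. So (15) is a local diffeomorphism, and $\zeta$ has an invertible Jacobian.

Conversely, the first case has the form (1) with $f_n(u)=\text{const}+e^u$. In the second case, integration gives (11), which has the form (1) with $\lambda_n$ as in (15). ∎

**Example 1.** For $T(x)=(x,x^2)$ on $\mathbb R$, (10) holds with $c=1/2$. Taking $a=\nu/2$ gives the Student location–scale model of [7]. For $T(x)=x$ on $(0,\infty)$, we have $c=1$ and $L=0$, and (11) is the multivariate Lomax model.

**Corollary 2.** *Under I and IV, an efficient model admits a consistent estimator of $\theta$ only if it is an i.i.d. exponential family.*

*Proof.* Consistency makes the laws $P_\theta$ mutually singular. In the first case with $\varepsilon>0$, they share a component. In the second case, nearby parameters with proportional $\zeta$ give equivalent laws. ∎

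**Remark 3.** Condition I matters. Replace $\mu$ by the measure on $[0,\infty)$ with Laplace transform $e^{1/s}$, which has an atom at $0$. Mix the densities $\prod_ie^{-sx_i-1/s}$ over $s>0$ with weight proportional to $e^{-\theta/s-s/\theta}\,ds/s$. The result is
$$K_0\big(2\sqrt{(\theta+n)(\theta^{-1}+S_n)}\big)\big/K_0(2),$$
where $K_0$ is the modified Bessel function. This has the form (1) with the same non-power function $f_n$ for every $n$.

## 5 Summary and Concluding Remarks

At a single sample size, a generalized CRLB can be attained for a wide class of functions $\varphi$. Requiring attainment along a sampling sequence removes most of this freedom. In both settings studied here, the dependence reduces to one random scalar whose law is free of $\theta$.

For a consistent scalar average, and a mixing law with uncountable support, the attaining models are the normal, gamma and inverse Gaussian mixtures. The density power divergences single out (2) and (9). With a constant carrier term, the only departures from i.i.d. exponential families are a uniform component and the power laws (11), and neither permits consistent estimation.

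The results do not cover discrete observations or estimators other than averages. Nor do they cover correlated models with non-constant $C_n$, such as the equicorrelated normal location model. We do not know whether II can be weakened to consistency alone.

## Appendix

### A. Proof of Lemma 1

We use the usual large deviation estimates for mixtures; compare [8]. Let $L_n$ be the empirical law of $Y_1,\ldots,Y_n$. We must show that $I_{\theta'}(\nu)\le D(\nu\|Q)$ for every $Q\in\mathcal K_\theta$.

Let $a<I_{\theta'}(\nu)$. By the Donsker–Varadhan formula, each $Q'\in\mathcal K_{\theta'}$ admits a continuous $g$ with $\nu(g)-\log Q'(e^g)>a$. This inequality persists near $(\nu,Q')$. Compactness of $\mathcal K_{\theta'}$ and Markov's inequality give an open neighbourhood $U$ of $\nu$ with
$$P_{\theta'}(L_n\in U)\le e^{-na}.$$

Suppose first that $\nu(h)>0$ and $\nu=wQ$, where $w$ is continuous with compact support in $\mathbb R^k$. Let $a'>D(\nu\|Q)$. For $\tilde Q$ near $Q$, the law $\tilde\nu=w\tilde Q/\tilde Q(w)$ satisfies
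$$\tilde\nu\in U,\qquad \tilde\nu(h)>0,\qquad D(\tilde\nu\|\tilde Q)<a'.$$
Put $E_n=\{L_n\in U,\ h_n(\bar Y_n)>0\}$. The law of large numbers under $\tilde\nu$ and a change of measure give $e^{na'}\tilde Q^{\otimes n}(E_n)\to\infty$ along our subsequence. These $\tilde Q$ have positive $\Pi_\theta$-measure. By Fatou's lemma and Gauss's principle, for large $n$,
$$e^{-na'}\le P_\theta(E_n)\le P_{\theta'}(E_n)\le e^{-na}.$$
Thus $a\le a'$, as required.

Now let $\nu$ be general, with $D(\nu\|Q)<\infty$. Since $\nu$ is proper, $\nu\{h>0\}>0$. Mix in a small multiple of $\nu(\cdot\mid h>0)$, truncate the $Q$-density in value and support, approximate it boundedly by continuous functions, and normalize. This gives laws $\nu_j\to\nu$ of the first kind with $D(\nu_j\|Q)\to D(\nu\|Q)$. Lower semicontinuity of $I_{\theta'}$ completes the proof. ∎

### B. Completion of the Proof of Theorem 1

Fix a compact segment in $\Theta$. All parameters below lie on it. By Lemma 2 and convergence of covariances,
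$$\theta_j\to\theta,\quad Q_{b_j,\theta_j}\in\mathcal K_{\theta_j},\quad Q_{b_j,\theta_j}\to Q_{a,\theta}\quad\Longrightarrow\quad b_j\to a. \tag{16}$$
In particular, $\operatorname{supp}\pi_\theta=\{b:Q_{b,\theta}\in\mathcal K_\theta\}$.

Tilting does not change $b$. So Lemma 3 and compactness of the segment give a finite set that meets every one of these supports. Let $(b_1,b_2)$ contain this set, with $0<b_1<b_2<\infty$, and put
$$B=\mathcal B\cap[b_1,b_2],\qquad B^+=\mathcal B\cap[b_1/2,2b_2].$$
Then $\pi_\theta(B)>0$ for every $\theta$. We shall find $\delta>0$ such that, whenever $0<|\theta-\theta'|<\delta$,
$$\pi_\theta=e^{sb}\pi_{\theta'}\ \text{ on }B,\quad\text{for some real }s. \tag{17}$$

This suffices. By chaining, (17) holds for the endpoints of the segment. The number $s$ cannot change as $B$ increases, and total mass one then forces $s=0$.

Write $Q_b=Q_{b,\theta}$. The function $\ell$ in (4) vanishes at a point $\tau$ between $\theta$ and $\theta'$. We construct test functions that are supported where $S_n-n\tau$ is bounded and that single out one value of $b$. The letter $C$ denotes large constants.

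*Step 1: weights.* By (3), the characteristic function satisfies
$$e^{-it^\top\theta}\hat Q_b(t)=1-\frac{t^\top V(\theta)t}{2b}+O(|t|^3).$$
For small $t$ it extends analytically in $b$ to $[b_1/2,2b_2]$, and the expansion can be differentiated in $b$. Fix a small $\xi>0$. Let $\langle\cdot\rangle$ denote the average over $|t|\le\xi$, and put $\Delta(a,b)=\langle|\hat Q_b-\hat Q_a|^2\rangle$. We claim that, uniformly in $\theta$,
$$\Delta(a,b)\asymp\min\{(b-a)^2,1\}\qquad(a\in B,\ b\in B^+\cup\operatorname{supp}\pi_\theta). \tag{18}$$

On $B^+$ this follows from the expansion. Suppose $\Delta\to0$ along a sequence with $b\notin B^+$, and let $a$ and $\theta$ converge along it. The characteristic functions converge in $L^2$ near $0$, so the laws are tight. Every limit has the same characteristic function near $0$ as $Q_{a,\theta}$, and hence equals it by analyticity. This contradicts (16).

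For $a\in B$, define a bounded vector function $v$ by
$$v_i(y)=\sin\xi(y_i-\theta_i)-\alpha_i\cos\xi(y_1-\theta_1)-\beta_i .$$
Choose the constants so that the analytic extension of $b\mapsto Q_b(v)$ has a double zero at $a$. The expansion gives $\alpha_i=O(\xi)$. Hence $Q_a((y-\theta)v^\top)=\xi V(\theta)/a+O(\xi^3)$ is uniformly invertible. Let $\gamma=O(\delta)$ solve $Q_a((y-\theta)v^\top)\gamma=2(\tau-\theta)$, and set
$$w_a(y,y')=1-\tfrac1{16}\operatorname{Re}\Big\langle\big(e^{it^\top y}-\hat Q_a(t)\big)\overline{\big(e^{it^\top y'}-\hat Q_a(t)\big)}\Big\rangle+\gamma^\top v(y).$$
Its integral is
$$M_a(b):=Q_b^{\otimes2}(w_a)=1-\Delta(a,b)/16+\gamma^\top Q_b(v).$$
For small $\delta$ we have $1/2\le w_a\le3/2$ and, in the range of (18),
$$1-\Delta(a,b)/8\le M_a(b)\le1-\Delta(a,b)/32. \tag{19}$$
Under the law $w_aQ_b^{\otimes2}/M_a(b)$, the vector $y+y'-2\tau$ has mean zero at $b=a$, by the choice of $\gamma$. For $b\in B^+$ its mean is $O(|b-a|)$.

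*Step 2: test functions.* Let $J$ be a closed ball with centre $z$ and radius $r$. For $n=2m$, put
$$\chi_a=m^{k/2}\,\mathbf 1\{S_n-n\tau\in J\}\prod_{i=1}^mw_a(Y_{2i-1},Y_{2i}),\qquad u_a(b)=Q_b^{\otimes n}(\chi_a).$$
Let $K\subseteq B$ be compact, and suppose that no $Q_b$ with $b\in K$ charges a hyperplane. Then, for $a\in K$ and large $m$,
$$\begin{aligned}
u_a(b)&\le Ce^{-m(b-a)^2/C}&&\text{for }b\in B^+,\\
u_a(b)&\le m^{k/2}e^{-m/C}&&\text{for }b\in\operatorname{supp}\pi_\theta\setminus B^+,\\
u_a(b)&\ge1/C&&\text{for }b\in K,\ |b-a|\le m^{-1/2}.
\end{aligned} \tag{20}$$

To see this, write $u_a(b)=M_a(b)^m\,m^{k/2}\Pr(\Sigma\in J)$, where $\Sigma$ is a sum of $m$ independent copies of $y+y'-2\tau$ under the weighted law. The second bound follows from (18) and (19).

For the other two we use the Fourier proof of the local limit theorem; see [3, Ch. 10]. Let $\phi$ be the characteristic function of one summand. For a Schwartz function $F$ with compactly supported Fourier transform,
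$$m^{k/2}\,\mathbb EF(\Sigma)=(2\pi)^{-k}\int\hat F(t/\sqrt m)\,\phi(t/\sqrt m)^m\,dt. \tag{21}$$
For $b\in B^+$, the summands have bounded third moments and uniformly nondegenerate covariances. Thus $|\phi(t)|\le e^{-|t|^2/C}$ on a fixed small ball. Choose a Schwartz function $G\ge\mathbf 1_J$ whose transform is supported in that ball. Taking $F=G$ gives the first bound.

For the third bound, take $F(x)=\varepsilon(r^2-|x-z|^2)G(N(x-z))$. With $N$ large and $\varepsilon$ small, $F\le\mathbf 1_J$ and $\int F>0$. For $a,b\in K$ the summands charge no hyperplane, so $|\phi(t)|<1$ for $t\ne0$. By compactness, $|\phi(t)|\le e^{-|t|^2/C}$ on the support of $\hat F$.

Their means are $O(m^{-1/2})$. By dominated convergence, every subsequential limit of (21) is $\int F$ times a value of a Gaussian density, and so is positive. Finally, $M_a(b)^m\ge1/C$ by (19). This proves (20).

*Step 3: comparison.* Write $nh_n(\bar Y_n)=e_n^\top(S_n-n\tau)-c_n$. Along a subsequence of even integers, $e_n\to e$ with $|e|=1$, and $c_n\to c_*\in[-\infty,\infty]$.

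Suppose $J\subset\{x:e^\top x<c_*\}$. Put
$$s=\min_{x\in J}(\lambda'-\lambda)^\top x,\qquad \sigma=\pi_\theta-\mathbf 1_Be^{sb}\pi_{\theta'}.$$
For large $n$, Gauss's principle gives $\mathbb E_\theta\chi_a\ge\mathbb E_{\theta'}\chi_a$. By (4), it follows that $\int u_a\,d\sigma\ge0$.

Suppose the negative part $\sigma^-$ is nonzero. Choose $K$ as in Step 2 with $\sigma^-(K)>0=\sigma^+(K)$. Let $u$ be the sum of the $u_a$ over a maximal $m^{-1/2}$-separated subset of $K$. By (20), $u\ge1/C$ on $K$. On $\operatorname{supp}\pi_\theta$ we have $u\le C$, and $u\to0$ off $K$. Since $\sigma^+\le\pi_\theta$,
$$\sigma^-(K)/C\le\int u\,d\sigma^-\le\int u\,d\sigma^+\to0,$$
a contradiction. Hence $\sigma\ge0$. Shrinking $J$ gives
$$e^{b(\lambda'-\lambda)^\top z}\,\pi_{\theta'}\le\pi_\theta\ \text{ on }B\quad\text{whenever }e^\top z<c_* .$$
Exchanging $\theta$ and $\theta'$ gives the reverse inequality whenever $e^\top z>c_*$. If $c_*$ were infinite, one of the two measures would vanish on $B$. So $c_*$ is finite. Approaching a point with $e^\top z=c_*$ from both sides proves (17). ∎

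### C. Proof of Theorem 3

The expansion below is in the manner of [4, 5]. We give the whole argument because neither steepness nor smoothness of $c$ has been assumed. Use $y=T(x)$ as the coordinate on the interval $\mathcal Y=T(\mathcal X)$, and let $\mu_T$ be the image of $\mu$.

The values of $b$ satisfying (7) accumulate at a point strictly between two such values $b_1<b_2$. By analyticity, (7) holds throughout $(b_1,b_2)$. Hence $A(s)=\mu_T\{d(\cdot,\theta)\le s\}$ does not depend on $\theta$.

*The function $d$ is bounded below.* Differentiate (7) once and twice in $\lambda$ and invert the Laplace transforms. This gives
$$\int_{d\le s}(y-\theta)\,d\mu_T=0,\qquad \int_{d\le s}(y-\theta)^2\,d\mu_T=V(\theta)\int_{-\infty}^sA(t)\,dt .$$
Suppose $d$ is unbounded below, and fix $b\in(b_1,b_2)$. Since $A(s)=O(e^{bs})$, we have
$$\liminf_{s\to-\infty}A(s)^{-1}\int_{-\infty}^sA(t)\,dt\le1/b .$$
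The normalized restrictions of $\mu_T$ to $\{d\le s\}$ leave every compact subset of $\mathcal Y$. Along a sequence, they converge to a law on the finite endpoints of $\mathcal Y$ with mean $\theta$ and variance at most $V(\theta)/b$.

So $\mathcal Y=(y_-,y_+)$ is bounded, and $(\theta-y_-)(y_+-\theta)\le V(\theta)/b$. But $e^{-bd-\psi(b)}\mu_T$ is a law on the open interval with mean $\theta$ and variance $V(\theta)/b$. This forces the strict reverse inequality, a contradiction.

*The variance function.* Normalize $\inf d=0$. Then (7) holds for all $b>b_1$, and $e^{-bd-\psi(b)}\mu_T=Q_{b,\theta}$. As $b\to\infty$, this law concentrates both near $\theta$ and near $\{d=0\}$ in the value of $d$. Thus $d(\theta,\theta)=0$. It follows that $c=-R$ on $\Theta$, where $R$ is the Legendre transform of $\kappa$ and $R''=1/V$.

The mean of $d$ under $Q_{b,\theta}$ is $-\psi'(b)$, which does not depend on $\theta$. The cumulants of this law are $\kappa_j/b^{j-1}$, where $\kappa_2=V$ and $\kappa_{j+1}=V\kappa_j'$. Taylor expansion gives
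$$Q_{b,\theta}(d)=\frac1{2b}+\frac{e_2}{b^2}+\frac{e_3}{b^3}+o(b^{-3}),$$
where
$$e_2=\frac{R^{(3)}\kappa_3}6+\frac{R^{(4)}\kappa_2^2}8,\qquad e_3=\frac{R^{(4)}\kappa_4}{24}+\frac{R^{(5)}\kappa_2\kappa_3}{12}+\frac{R^{(6)}\kappa_2^3}{48}.$$
Points away from $\theta$ contribute an exponentially small amount, by Chernoff's bound and because $Q_{b,\theta}(d^2)$ decreases in $b$. Hence $e_2$ and $e_3$ are constant.

Put $V=U^3$. Then $e_2=-\frac38U^2U''$. So $U''=-\gamma U^{-2}$ and $U'^2=E+2\gamma/U$, for constants $\gamma$ and $E$. Consequently
$$\kappa_3=3U^5U',\qquad \kappa_4=15EU^7+27\gamma U^6,\qquad R^{(4)}=12EU^{-5}+27\gamma U^{-6},$$
$$R^{(5)}=-U'(60EU^{-6}+162\gamma U^{-7}),\qquad R^{(6)}=360E^2U^{-7}+1914E\gamma U^{-8}+2430\gamma^2U^{-9}.$$
Substitution yields $e_3=-E\gamma U/4$. A constant $U$ has $\gamma=0$, so in all cases $E\gamma=0$.

If $\gamma=0$, then $V^{1/3}$ is affine. If $E=0$, then $V^{1/2}$ is affine. After the stated normalizations, $V(\theta)$ is $1$, $\theta^2$ or $\theta^3$. These are the normal, gamma and inverse Gaussian models.

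*The coordinate.* In these three models, the density is proportional to $V(y)^{-1/2}e^{-bd_0(y,\theta)}$, where $d_0$ is the function in the table. Comparing two values of $b$ gives $d=d_0$ and $\mu_T\propto V(y)^{-1/2}dy$. Thus $x$ is an affine function of $y$, $\log y$ or $y^{-1/2}$, respectively.

Conversely, the last column of the table is the usual normalizing constant, so (7) holds. If $\theta_j\to\theta$ and $b_j$ tends to $0$ or $\infty$, the laws $Q_{b_j,\theta_j}$ either escape to infinity or converge to a point mass. Hence II holds for every mixing law. ∎
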